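# Staircases and the Exact Detection Constants of Multiscale Change-Point Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frick, Munk and Sieling proved that their estimator SMUCE asymptotically misses no change-point if $\sqrt{n\lambda}\,\Delta$ exceeds $C\sqrt{\log(1/\lambda)}$. Here $\lambda$ is the shortest relative segment length and $\Delta$ the smallest jump. Their constant is $C=4$ for a bounded and $C=12$ for an unbounded number of change-points. We determine how far these constants can be lowered, assuming independent Gaussian noise of known variance, $\lambda\to0$, $n\lambda\to\infty$, and a threshold that keeps a fixed level and is $o(\sqrt{\log(1/\lambda)})$.

The constant 4 is sharp: for at most $K$ change-points the exact constant is $C_K=4-(1+o(1))\,2\pi^2/(3K^2)$ as $K\to\infty$. For a growing number $\lambda^{-\beta+o(1)}$ of change-points, the exact constant $\Gamma(\beta)$ is given by a discrete variational problem. It satisfies $\Gamma(\beta)\le4+\frac32\beta^{2/3}$ and $5.34<\Gamma(1)<5.48$. Below it, the worst-case coverage of the SMUCE confidence set tends to zero. Above it, we obtain the exact exponent of the underestimation probability.

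The extremal signals are staircases. For $\beta=1$, no deterministic critical values for the local averages on constant pieces can improve on $\Gamma(1)$ while keeping a fixed level, even if they depend on the candidate function.

## 1. Introduction

Let
$$Y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with independent standard normal errors and a piecewise constant mean $\mu$. Suppose that each segment of $\mu$ has at least $m=n\lambda$ points and that each jump has absolute size at least
$$\Delta=C\sqrt{L/m},\qquad L=\log(1/\lambda).$$
Frick, Munk and Sieling (2014, Theorem 2.7), henceforth FMS, showed that SMUCE asymptotically does not underestimate the number of change-points if $C>4$ and this number is bounded, or if $C>12$. We answer three questions:

1. What is the smallest admissible constant $C$?
2. How fast does the underestimation probability decay above it?
3. Can a different calibration of the multiscale test lower it?

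Throughout, $m\to\infty$ and $\lambda\to0$.

### 1.1. Multiscale constraints and staircases

For $v\in\mathbb R^n$ and a discrete interval $I$, put $v(I)=|I|^{-1/2}\sum_{i\in I}v_i$. For a candidate $g\in\mathbb R^n$, let $\#J(g)$ be its number of jumps and $\mathcal I(g)$ the set of intervals on which it is constant. SMUCE with threshold $q$ *accepts* $g$ if
$$|(Y-g)(I)|\le q+\sqrt{2\log(en/|I|)}\qquad\text{for all }I\in\mathcal I(g).\tag{2}$$
The estimate $\hat K(q)$ is the least number of jumps of an accepted candidate. The confidence set $\mathcal C(q)$ consists of the accepted candidates with $\hat K(q)$ jumps.

Consider a staircase whose steps have length $m$ and height $\Delta$. A candidate can save a jump by covering $r+1$ steps with $r$ pieces, each a little longer than a step. Suppose that its $j$-th jump has relative position $x_j$ within a step, with $x_0=0$ and $x_r=1$. To first order, the $j$-th piece can be fitted to noiseless data precisely when $C\le G(x_{j-1},x_j)$, where
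$$G(x,y)=\sqrt{\frac2{1-x}}+\sqrt{\frac2y}.\tag{3}$$

The minimum of $G(x,x)$ is 4, attained at $x=1/2$. For $C<4$ the positions can therefore drift from 0 to 1, and a jump is lost without any help from the noise. For $C>4$ there is a barrier around $1/2$. The noise carries the positions across it with probability $\lambda^{E(C)+o(1)}$, where $E(C)$ is the value of a variational problem over the sequences $(x_j)$. We show that no other signal is substantially worse.

### 1.2. Detection constants

Let $q$ keep a fixed level and be $o(\sqrt L)$. For at most $K$ change-points the exact constant is a number $C_K<4$ (Theorem 2.2). We have $C_1=\sqrt2$, $C_2=3.015\ldots$ and $C_K\to4$. Thus the constant 4 of FMS cannot be lowered.

For a growing number $\lambda^{-\beta+o(1)}$ of change-points the exact constant is $\Gamma(\beta)$, where $\Gamma(0)=4$ and $E(\Gamma(\beta))=\beta$ (Corollary 2.5). With no restriction on the number of change-points, 12 can be replaced by 5.48 but not by 5.34.

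### 1.3. Deviation bounds, confidence sets and the choice of $q$

In the same regime, inequality (23) of FMS bounds the underestimation probability with the exponent $(C-4)^2/64-\beta$ for $C>4$. The exact worst-case exponent is $(E(C)-\beta)_+$ (Theorem 2.4). The set $\mathcal C(q)$ is asymptotically honest above $\Gamma(\beta)$, and its minimal coverage tends to zero below $\Gamma(\beta)$. Section 3 gives the best error exponent that any deterministic choice of $q$ can achieve.

### 1.4. Other calibrations

One may replace the right-hand side of (2) by other deterministic critical values of a given simultaneous level. If these depend only on $I$, the lower bound $\Gamma(\beta)$ persists. For $\beta=1$ it persists even if they depend on the whole candidate (Theorem 2.6). In these senses SMUCE is optimal within its class.

### 1.5. Literature survey and relation to earlier work

The calibration in (2) is due to Dümbgen and Spokoiny (2001). They, and Chan and Walther (2013), obtained the constant $\sqrt2$ for detecting a single interval. Minimizing the number of jumps under local constraints also underlies Davies et al. (2012) and Li et al. (2019). Walther and Perry (2022) compare several calibrations.

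The proof in FMS examines the two half-segments next to one change-point. Carried out with exact Gaussian tails, it yields $4+2\sqrt{2\beta}$, about 6.83 at $\beta=1$. Our improvement comes from following the candidate through consecutive segments. Further results on SMUCE are in Sieling (2014). Fryzlewicz (2024) reports undercoverage of its confidence intervals in simulations. We know of no earlier proof that either of the two constants is, or is not, attained.

For other procedures, Verzelen et al. (2023) determined the detection rates for multiple change-points up to constants. Jang and Walther (2024) found sharp constants for simultaneous detection, and Davis and Walther (2026) treat false discovery rate control.

The closest explicit guarantee for *counting* is Theorem 3.4 of Jang and Walther (2024), which concerns their lower confidence bound when segments have at most $n^p$ points, $p<1$. For equal spacings, its condition corresponds to the constant $2\sqrt2(1+\sqrt\beta)$. At $\beta=1$ this is about 5.66, so our guarantee for SMUCE is better. For small $\beta$ it is less than $\Gamma(\beta)$. Our lower bounds concern multiscale constraint estimators and are not minimax bounds over all procedures.

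Three ideas are borrowed. The passage through a narrow channel behind $4-C_K\asymp K^{-2}$ is that of intermittency theory (Pomeau and Manneville, 1980). The function $E$ is a discrete analogue of a minimal action (Freidlin and Wentzell, 1984). Theorem 2.6(b) uses an averaged likelihood ratio, as in the lower bounds of Dümbgen and Spokoiny (2001).

## 2. Theory

This section states the results. All proofs are in Section 5.

### 2.1. Notation and model

Let $m=m_n$ be integers with $m\to\infty$ and $\lambda=m/n\to0$, and fix $C>0$. Let $\mathcal S_n(K,C)$ be the set of $\mu\in\mathbb R^n$ with at most $K$ jumps, all of absolute size at least $\Delta=C\sqrt{L/m}$, and with all segments of length at least $m$. For an estimator $\hat K$, put
$$U_n(K,C)=\sup_{\mu\in\mathcal S_n(K,C)}\mathbf P_\mu\big(\hat K<\#J(\mu)\big).$$
Except in Section 2.5, $\hat K=\hat K(q_n)$.

For a standard Brownian motion $B$, let
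$$M=\sup_{0\le s<t\le1}\Big(\frac{|B(t)-B(s)|}{\sqrt{t-s}}-\sqrt{2\log\frac e{t-s}}\Big).$$
This variable is finite almost surely (Dümbgen and Spokoiny, 2001) and has a continuous distribution (Dümbgen et al., 2006). Fix $\alpha\in(0,1)$ and let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $M$. Embedding the errors in $B$ shows that, for every interval $W$,
$$\max_{I\subset W}\Big(|\varepsilon(I)|-\sqrt{2\log(e|W|/|I|)}\Big)\ \text{ is stochastically at most }M.\tag{4}$$
Hence the true signal is accepted with probability at least $\mathbf P(M\le q)$, and $\mathbf P_\mu(\hat K(q)>\#J(\mu))\le\mathbf P(M>q)$.

### 2.2. A variational problem

For $x,y\in[0,1]$ define
$$H_C(x,y)=\frac{\big(C-G(x,y)\big)_+^2}{2/(1-x)+2/y},$$
with $H_C=0$ if $x=1$ or $y=0$. A *path* is a finite sequence $x_0=0$, $x_1,\dots,x_{r-1}\in(0,1)$, $x_r=1$, where $r\ge1$. Its $j$-th step has *cost* $H_C(x_{j-1},x_j)$. Let
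$$E(C)=\inf_{\text{paths}}\ \sum_{j=1}^rH_C(x_{j-1},x_j).\tag{5}$$

**Proposition 2.1.** *The function $E$ is continuous, vanishes on $(0,4]$, and is strictly increasing on $[4,\infty)$. For $C\ge4$,*
$$E(C)\ \ge\ \frac{C(C-4)}6\sqrt{1-\frac9{(C-1)^2}}\ \ge\ \Big(\frac{2(C-4)}3\Big)^{3/2}.\tag{6}$$
*Let $\Gamma:[0,\infty)\to[4,\infty)$ be the inverse of $E$ on $[4,\infty)$. Then*
$$\Gamma(\beta)\le4+\tfrac32\beta^{2/3},\qquad\Gamma(\beta)-4\sim\tfrac32\beta^{2/3}\ \ (\beta\downarrow0),\qquad5.34<\Gamma(1)<5.48.$$

### 2.3. A bounded number of change-points

Put $G(x,\infty)=\sqrt{2/(1-x)}$ and
$$C_K=\sup\Big\{\min_{1\le j\le K}G(x_{j-1},x_j)\ :\ x_0=0,\ x_1,\dots,x_{K-1}\in(0,1),\ x_K=\infty\Big\}.\tag{7}$$
The value $x_K=\infty$ appears because a signal with few jumps has a long segment.

**Theorem 2.2** (Bounded case). *Fix $K\ge1$, and let $q_{1-\alpha}\le q_n=o(\sqrt L)$.*

*(a) If $C>C_K$, then $U_n(K,C)\to0$.*

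*(b) If $C<C_K$, then $\liminf U_n(K,C)\ge1-\alpha$.*

**Proposition 2.3.** *The sequence $C_K$ is nondecreasing, $C_1=\sqrt2$, $3.015<C_2<3.016$, and $4-C_K\sim2\pi^2/(3K^2)$ as $K\to\infty$. In particular, $C_K<4=\sup_KC_K$.*

### 2.4. An unbounded number of change-points

We now assume that
$$K_n\to\infty,\qquad(\log K_n)/L\to\beta\in[0,1].\tag{8}$$
The choice $K_n=\lfloor1/\lambda\rfloor$ places no restriction on the signal and gives $\beta=1$. For $\gamma\ge0$, put $E_\gamma(C)=(1+\gamma)^2E\big(C/(1+\gamma)\big)$.

**Theorem 2.4** (Exact underestimation exponent). *Assume (8), $q_n\ge q_{1-\alpha}$ and $q_n/\sqrt{2L}\to\gamma\in[0,\infty)$. Then*
$$U_n(K_n,C)=\lambda^{(E_\gamma(C)-\beta)_++o(1)}.$$

**Corollary 2.5** (Detection and coverage). *Assume (8) and $q_{1-\alpha}\le q_n=o(\sqrt L)$. Let $V_n$ be the infimum of $\mathbf P_\mu(\mu\in\mathcal C(q_n))$ over $\mathcal S_n(K_n,C)$.*

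*(a) If $C>\Gamma(\beta)$, then $U_n(K_n,C)\to0$ and $\liminf V_n\ge1-\alpha$.*

*(b) If $C<\Gamma(\beta)$, then $\liminf U_n(K_n,C)\ge1-\alpha$ and $V_n\to0$.*

If also $q_n\to\infty$, then $\alpha$ may be taken arbitrarily small. The worst-case probability of $\hat K(q_n)\ne\#J(\mu)$ then tends to zero for $C>\Gamma(\beta)$ and to one for $C<\Gamma(\beta)$.

### 2.5. General calibrations

A *calibration of level $\alpha$* is a family of deterministic numbers $t_I(g)\in[0,\infty]$, for $g\in\mathbb R^n$ and $I\in\mathcal I(g)$, such that
$$\mathbf P\big(|\varepsilon(I)|\le t_I(g)\text{ for all }I\in\mathcal I(g)\big)\ge1-\alpha\qquad\text{for every }g.$$
It is *rigid* if $t_I(g)=t_I$ does not depend on $g$. Infinite values allow for sparse interval systems.

We replace the right-hand side of (2) by $t_I(g)$ and let $\hat K$ be the least number of jumps of an accepted candidate. If $\hat K$ is not measurable, probabilities are inner probabilities. SMUCE with $q\ge q_{1-\alpha}$ is a rigid calibration of level $\alpha$.

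**Theorem 2.6** (No gain from recalibration). *For each $n$, let a calibration of level $\alpha$ be given. It may depend on $m$, $C$ and $K_n$. Then $\liminf U_n(K_n,C)\ge1-\alpha$ in each of the following cases:*

*(a) the calibrations are rigid, (8) holds, and $C<\Gamma(\beta)$;*

*(b) the calibrations are arbitrary, (8) holds with $\beta=1$, and $C<\Gamma(1)$;*

*(c) the calibrations are rigid, $C<4$, and $K_n=K$ is a sufficiently large constant depending only on $C$.*

FMS (Section 2.2) remark that information on the number and location of the change-points could sharpen the null distribution. By part (b), using each candidate's own change-points in this way does not lower the constant at $\beta=1$.

## 3. On the choice of the threshold

FMS (Section 4) choose $q$ by balancing two upper bounds. Theorem 2.4 lets us balance the actual error exponents.

**Corollary 3.1.** *Assume (8) and $C>\Gamma(\beta)$. Let $\gamma_*$ be the unique positive solution of $\gamma^2=E_\gamma(C)-\beta$. Then*
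$$\inf_{q\in\mathbb R}\ \sup_{\mu\in\mathcal S_n(K_n,C)}\mathbf P_\mu\big(\hat K(q)\ne\#J(\mu)\big)=\lambda^{\gamma_*^2+o(1)},$$
*and $q=\gamma_*\sqrt{2L}$ attains this exponent.*

## 4. Discussion

### 4.1. The numerical value of $\Gamma(1)$

Formula (5) determines $\Gamma(1)$, but the enclosure we prove has width 0.14. Its lower end comes from an explicit path with five steps. We expect that end to be close to the truth, but we do not prove it.

### 4.2. Scope

The results are of first order and make no assertion about detection at $C=C_K$ or $C=\Gamma(\beta)$. We do not treat other exponential families, or candidate-dependent calibrations for $\beta<1$.

Theorem 2.6 requires a simultaneous level, so it does not cover FDRSeg (Li et al., 2016). It also does not cover tests on intervals that straddle a jump of the candidate, or tests that combine local averages into other statistics, such as two-sample contrasts.

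## 5. Supplement: proofs

### 5.1. The variational problem

The function $H_C(x,y)$ is jointly continuous, nonincreasing in $x$, and nondecreasing in $y$ and $C$. It satisfies $H_C(x,y)=H_C(1-y,1-x)$. Keeping only the strict records of a path does not increase its cost, so strictly increasing paths suffice in (5).

If $G(x,x)>C$ on a closed interval, then all sufficiently short steps within that interval cost nothing. By convexity,
$$G(x,y)\ge4/\sqrt{1-x+y}.\tag{9}$$
In the coordinates $p=2x-1$ and $p'=2y-1$ we have $G(x,x)\ge4+\frac32p^2$, and near the origin
$$G(x,y)=4-(p'-p)+\tfrac34(p^2+p'^2)+O(|p|^3+|p'|^3).\tag{10}$$

The first lemma will keep our union bound finite.

**Lemma 5.1.** *For $C>4$ and $\eta>0$ there is an integer $R$ such that every path contains a run of at most $R$ consecutive steps with total cost at least $E(C)-\eta$.*

*Proof.* Write $\{x:G(x,x)<C\}=(x_-,x_+)$, and put $u=x_-+\xi$ and $v=x_+-\xi$ for a small $\xi>0$. One can go from 0 to $x_--\xi$ at no cost. One more step reaches $u$, and its cost tends to $H_C(x_-,x_-)=0$ as $\xi\to0$. By symmetry, we may fix $\xi$ so that going from 0 to $u$ and from $v$ to 1 costs at most $\eta$ in total.

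Given a path, let $j$ be the first index with $x_j>v$, and let $i<j$ be the last index before $j$ with $x_i<u$. Replacing $x_i$ by $u$ and $x_j$ by $v$ does not increase the cost of steps $i+1,\dots,j$. These steps therefore cost at least $E(C)-\eta$.

By compactness there is $c>0$ such that $H_C(x,y)\ge c$ whenever $x,y\in[u,v]$ and $y\ge x-c$. Any $\lceil1/c\rceil$ consecutive steps within $[u,v]$ include such a step. Hence any $R_0=\lceil1/c\rceil\lceil E(C)/c\rceil$ consecutive steps within $[u,v]$ cost at least $E(C)$. Either $j-i\le R_0+1$, or the run from $i$ to $j$ contains $R_0$ such steps. Take $R=R_0+1$. ∎

**Proof of Proposition 2.1.**

*Step 1: the lower bound (6).* Let $C>4$, and put
$$p_*^2=1-\frac9{(C-1)^2},\qquad\kappa=\frac{C-4}{p_*^2}=\frac{(C-1)^2}{C+2}.$$
Consider a step with $-p_*\le p<p'\le p_*$. Set $d=(p'-p)/2$, $\bar p=(p+p')/2$, $\ell=1+d$, $z=\bar p/\ell$ and $\zeta=\sqrt{1-z^2}$. Then $1-x=\ell(1-z)/2$ and $y=\ell(1+z)/2$, so
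$$\sqrt{8H_C(x,y)}=\Big(C\sqrt\ell\,\zeta-2\sqrt{2+2\zeta}\Big)_+\ge(C\sqrt\ell-1)\zeta-3,$$
because $2\sqrt{2+2\zeta}\le3+\zeta$.

Since $\zeta\ge3/(C-1)$, we have $1-\zeta=z^2/(1+\zeta)\le z^2(C-1)/(C+2)$. Moreover, $C\sqrt\ell-1\le(C-1)\ell^2$ for $\ell\ge1$. Therefore
$$\sqrt{8H_C(x,y)}\ge C\sqrt\ell-4-\kappa\bar p^2=C(\sqrt{1+d}-1)+\kappa(p_*^2-\bar p^2).$$
Now $\sqrt{1+d}-1\ge d/2-d^2/8$. Also $\kappa/3\ge C/8$, which is equivalent to $(5C-2)(C-4)\ge0$. Hence
$$\sqrt{8H_C(x,y)}\ge\frac{Cd}2+\kappa\Big(p_*^2-\bar p^2-\frac{d^2}3\Big).$$
The last bracket is the mean of $p_*^2-u^2$ over $[p,p']$, so it is nonnegative. The inequality $(a+b)^2\ge4ab$ gives
$$H_C(x,y)\ge\frac{C\kappa}8\int_p^{p'}(p_*^2-u^2)\,du.$$

Take an increasing path and shrink each step to its intersection with $[-p_*,p_*]$. This does not increase its cost. Summing gives $E(C)\ge C\kappa p_*^3/6=C(C-4)p_*/6$, which is the first inequality of (6). The second follows from
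$$3C^2(C+2)-32(C-1)^2=(C-4)^2(3C-2)\ge0.$$

*Step 2: asymptotics.* Let $C=4+\delta$ and $p_0=\sqrt{2\delta/3}$, and fix $\xi>0$. Short steps within $|p|\ge2p_0$ cost nothing. Starting from $-2p_0$, take the steps
$$p'=p+f(p),\qquad f(p)=(\delta-\tfrac32p^2)_++\xi\delta,$$
until $p\ge2p_0$. By (10), for small $\delta$,
$$C-G=\delta+f(p)-\tfrac32p^2+O(\delta^{3/2})\le2f(p).$$
The denominator of $H_C$ is $8+o(1)$. Each step thus costs at most $(\frac12+o(1))f(p)(p'-p)$. The mesh is $O(\delta)=o(p_0)$, so the total cost is at most
$$(\tfrac12+o(1))\int_{-2p_0}^{2p_0}f=(1+3\xi+o(1))\,p_0^3.$$
With (6), this proves $E(4+\delta)\sim(2\delta/3)^{3/2}$. By monotonicity, $E=0$ on $(0,4]$.

*Step 3: regularity.* As a nondecreasing infimum of continuous functions, $E$ is right-continuous. Left-continuity at $C>4$ follows from Lemma 5.1 and the local uniform continuity of $H$. For $c\ge1$ we have $H_{cC}\ge c^2H_C$, and so $E(cC)\ge c^2E(C)$. With (6), this gives strict monotonicity on $[4,\infty)$. The first two assertions on $\Gamma$ follow.

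*Step 4: numerical values.* At $C=5.48$ we have $p_*>0.742$, so (6) gives $E(5.48)>5.48\cdot1.48\cdot0.742/6>1$.

At $C=5.34$, use the symmetric path $0,\frac2{15},\frac14,\frac34,\frac{13}{15},1$. Its first three steps cost
$$\frac{(C-\sqrt2-\sqrt{15})^2}{17}<0.0002,\qquad\frac{(C-\sqrt{30/13}-\sqrt8)^2}{134/13}<0.0956,\qquad\frac{(C-2\sqrt{8/3})^2}{16/3}<0.8066.$$
Hence $E(5.34)<2(0.0002+0.0956)+0.8066<1$. ∎

**Proof of Proposition 2.3.** A sequence in (7) can be lengthened by replacing its last entry by a number close to 1 and appending $\infty$. So $C_K$ is nondecreasing. Clearly $C_1=\sqrt2$. For $K=2$, the function $\sqrt2+\sqrt{2/x}$ decreases and $\sqrt{2/(1-x)}$ increases, and at $x=0.78$ both lie in $(3.015,3.016)$.

Let $C=4-\delta>\sqrt2$. For $x<x^*=1-2/C^2$, the inequality $G(x,y)\ge C$ is equivalent to
$$y\le F(x):=2\big(C-\sqrt{2/(1-x)}\big)^{-2}.$$
For $x\ge x^*$ it always holds. The map $F$ is increasing and $F(x)>x$. Let $\nu(\delta)$ be the number of iterations that $F$ needs to carry 0 into $[x^*,\infty)$. By induction, a sequence in (7) with minimum at least $C$ exists if and only if $\nu(\delta)\le K-1$.

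Fix a small $\xi>0$. In the region $|p|>\xi$ the increments $F(x)-x$ are bounded below, uniformly in $\delta$. For $|p|\le\xi$ and $\delta\le\xi^2$, expansion (10) gives
$$p'-p=(1+O(\xi))(\delta+\tfrac32p^2),$$
and $\delta+\frac32p^2$ changes by a factor $1+O(\xi)$ within a step. Thus
$$\nu(\delta)=(1+O(\xi))\int_{-\xi}^{\xi}\frac{dp}{\delta+\frac32p^2}+O_\xi(1).$$
It follows that $\nu(\delta)\sim\pi\sqrt{2/(3\delta)}$ as $\delta\to0$. Inverting this relation proves the claim. ∎

### 5.2. Upper bounds

The next lemma shows that every candidate with too few jumps contains the configuration of Section 1.1.

**Lemma 5.2.** *Let $\mu$ have segments $S_0,\dots,S_k$, and let $\#J(g)<k$. Then there are $i\ge0$ and $r\ge1$, with $i+r\le k$, such that:*

- *$g$ is constant on $S_i$ and on $S_{i+r}$;*
- *$g$ has exactly one jump inside each of $S_{i+1},\dots,S_{i+r-1}$;*
- *$g$ has no jump at the $r$ change-points between these segments.*

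*Proof.* List the segments and change-points of $\mu$ from left to right. Give a segment the weight 1 minus the number of jumps of $g$ inside it. Give a change-point the weight $-1$ if $g$ jumps there, and 0 otherwise. The weights are integers not exceeding 1, and their sum is $k+1-\#J(g)\ge2$. So some two weights equal to 1 are separated only by zeros. ∎

For $1\le j<r$, the jump of $g$ splits $S_{i+j}$ into a left part $B_j$ and a right part $A_{j+1}$. Put $A_1=S_i$ and $B_r=S_{i+r}$. Then $g$ is constant on $A_j\cup B_j$, and these two intervals meet at a change-point of $\mu$.

The numbers $x_0=0$ and $x_j=|B_j|/|S_{i+j}|$ form a path. If $\mu\in\mathcal S_n(K,C)$, then
$$|A_j|\ge(1-x_{j-1})m,\qquad|B_j|\ge x_jm.\tag{11}$$
Write $t_I$ for the right-hand side of (2) and $\bar\varepsilon_I$ for the mean of the errors on $I$. If $g$ is accepted, then for all nonempty intervals $A\subset A_j$ and $B\subset B_j$,
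$$\Delta-|\bar\varepsilon_A-\bar\varepsilon_B|\le t_A/\sqrt{|A|}+t_B/\sqrt{|B|}.\tag{12}$$

**Proof of the upper bound in Theorem 2.4.** Put $\omega=1+\gamma$. We may assume $C/\omega>4$, since otherwise the bound is trivial. Fix $\eta>0$ and take $R$ from Lemma 5.1 for $C/\omega$. Choose an integer $k_0$ such that changing the arguments of $H_{C/\omega}$ by at most $1/k_0$ changes its value by at most $\eta/R$.

Suppose that $\hat K(q_n)<\#J(\mu)$, and take the path of an accepted candidate with too few jumps. Select the run given by Lemma 5.1. Within it, round $1-x_{j-1}$ and $x_j$ down to multiples $a_j$ and $b_j$ of $1/k_0$. Then $b_j+a_{j+1}\le1$, and
$$\sum_jH_{C/\omega}(1-a_j,b_j)\ge E(C/\omega)-2\eta.\tag{13}$$

Steps with $a_jb_j=0$ do not contribute to (13). For each other step, let $A$ be the $\lfloor a_jm\rfloor$ points just left of its change-point and $B$ the $\lfloor b_jm\rfloor$ points just right of it. Both critical values are $(\omega+o(1))\sqrt{2L}$. By (11) and (12),
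$$|\bar\varepsilon_A-\bar\varepsilon_B|\ge\big(C-\omega G(1-a_j,b_j)-o(1)\big)\sqrt{L/m}.\tag{14}$$

Now regard the first change-point of the run and the array $(a_j,b_j)$ as fixed. The events (14) involve disjoint sets of errors and are therefore independent. The variance of $\bar\varepsilon_A-\bar\varepsilon_B$ is $(1+o(1))(1/a_j+1/b_j)/m$. So (14) has probability at most $\lambda^{\omega^2H_{C/\omega}(1-a_j,b_j)-o(1)}$.

There are at most $K_nR(k_0+1)^{2R}$ choices of first change-point and array. By (13), uniformly in $\mu$,
$$\mathbf P_\mu\big(\hat K(q_n)<\#J(\mu)\big)\le\lambda^{E_\gamma(C)-\beta-2\omega^2\eta-o(1)}.$$
Let $\eta\to0$. ∎

**Proof of Theorem 2.2(a).** Fix $C_K<C'<C''<C$, and choose $0<\xi\le2/C^2$ with $2\sqrt{2\xi}<C-C''$. Consider the event that $|\varepsilon(I)|\le L^{1/4}$ for all intervals $I$ that are adjacent to a change-point and satisfy $\xi m\le|I|\le\lceil m/\xi\rceil$. By (4), its probability tends to one, uniformly in $\mu$.

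Suppose that on this event a candidate with too few jumps is accepted. We claim that, for large $n$,
$$\sqrt{2m/|A_j|}+\sqrt{2m/|B_j|}\ge C''\qquad(1\le j\le r).\tag{15}$$
This is clear if one of the two lengths is less than $\xi m$. Otherwise, shorten $A_j$ and $B_j$ to at most $\lceil m/\xi\rceil$ points next to their change-point and apply (12). The shortening increases each square root by at most $\sqrt{2\xi}$, which proves (15). By (11), $G(x_{j-1},x_j)\ge C''$ for all $j$.

If $r<K$, replace $x_r$ by a number close to 1, repeat it up to index $K-1$, and append $\infty$. This gives $C_K\ge C''$, a contradiction.

If $r=K$, the $2K$ intervals $A_j,B_j$ cover all $n$ points, so one of them has at least $n/(2K)$ points. After a reflection we may assume that it is some $B_j$. Then (15) gives
$$G(x_{j-1},\infty)\ge C''-\sqrt{4K\lambda}\ge C'.$$
Keep $x_0,\dots,x_{j-1}$, take any remaining finite entries close to 1, and put $x_K=\infty$. This gives $C_K\ge C'$, again a contradiction. ∎

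### 5.3. Residuals that the test does not see

**Lemma 5.3.** *Fix $\eta\in(0,1)$ and a sequence $\pi_n=\lambda^{1-o(1)}$. Let $W$ be an interval with $|W|\le L^3m$. Let $t_I\in[0,\infty]$, for $I\subset W$, satisfy*
$$\mathbf P\big(|\varepsilon(I)|>t_I\text{ for some }I\subset W\big)\le\pi_n.$$
*Suppose that $\max_i|\varrho_i|\le\Delta$, and that $|\varrho(I)|\le(1-\eta)\sqrt{2L}$ whenever $t_I<\infty$. Then, uniformly in $W$, $(t_I)$ and $\varrho$,*
$$\mathbf P\big(|(\varepsilon+\varrho)(I)|>t_I\text{ for some }I\subset W\big)\to0.$$

*Proof.* Put $c=1/(6C^2)$. The assumption forces $t_I\ge(1-o(1))\sqrt{2L}$ for every $I$. By (4), the maximum of $|\varepsilon(I)|$ over $I\subset W$ with $|I|\ge cm$ is $O_P(\sqrt{\log L})$. This settles the long intervals.

Each shorter interval lies in one of $O(L^3)$ fixed windows in $W$ with at most $3cm$ points. On such a window the squared Euclidean norm of $\varrho$ is at most $L/2$. The likelihood ratio of the shift by $\varrho$ thus has second moment at most $e^{L/2}$. By the Cauchy–Schwarz inequality, a violation within the window has probability at most $(\pi_ne^{L/2})^{1/2}=\lambda^{1/4-o(1)}$. Sum over the windows. ∎

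We will verify the assumption of the lemma by independence. Suppose that critical values have simultaneous level $\alpha$, and let $p_i$ be the probabilities of a violation within disjoint intervals $W_i$. Then $\prod_i(1-p_i)\ge1-\alpha$, and so
$$\sum_ip_i\le c_\alpha:=\log\frac1{1-\alpha}.\tag{16}$$

### 5.4. The staircase construction

Fix a strictly increasing path with $r$ steps and a number $\theta>0$. On a block of $w=(r+1)m$ points, let $s$ take the values $0,\Delta,\dots,r\Delta$, each on $m$ consecutive points.

For $1\le j<r$, cut the step of value $j\Delta$ after $\lfloor x_jm\rfloor$ points. This divides the block into pieces $P_j=A_j\cup B_j$, $1\le j\le r$, where $s=(j-1)\Delta$ on $A_j$ and $s=j\Delta$ on $B_j$. Put
$$a_j=\frac{|A_j|}m,\quad b_j=\frac{|B_j|}m,\quad G_j=\sqrt{\frac2{a_j}}+\sqrt{\frac2{b_j}},\quad\theta_j=\min\Big\{\theta,\frac C{G_j}\Big\},\quad e_j=C-\theta_jG_j.$$
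In units of $\sqrt{L/m}$, define
$$\varrho=\begin{cases}-\theta_j\sqrt{2/a_j}&\text{on }A_j,\\ \ \ \theta_j\sqrt{2/b_j}&\text{on }B_j,\end{cases}\qquad h=\begin{cases}-e_jb_j/(a_j+b_j)&\text{on }A_j,\\ \ \ e_ja_j/(a_j+b_j)&\text{on }B_j.\end{cases}$$
Finally, let $\tilde s=s-\varrho-h$. The test will tolerate the residual $\varrho$, and the noise has to cancel $h$.

**Lemma 5.4.** *For large $n$ the following hold.*

*(i) $\max_i|\varrho_i|\le\Delta$, and $|\varrho(I)|\le\theta\sqrt{2L}$ for every interval $I$ contained in a piece.*

*(ii) $\frac12\|h\|^2=\big(\theta^2\sum_jH_{C/\theta}(x_{j-1},x_j)+o(1)\big)L$. If $\theta G(x_{j-1},x_j)>C$ for all $j$, then $h=0$.*

*(iii) The segments of $\tilde s$ are $P_1,\dots,P_r$, and each has at least $m$ points. Its values lie in $[0,r\Delta]$, and its jumps are at least $\Delta$.*

*Proof.* (i) The first bound follows from $\theta_jG_j\le C$. The contributions of $A_j$ and $B_j$ to $\varrho(I)$ have opposite signs. The first has modulus $\theta_j\sqrt{2L}\,|I\cap A_j|/\sqrt{|I||A_j|}\le\theta\sqrt{2L}$, and the second is bounded in the same way.

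(ii) We have $e_j=(C-\theta G_j)_+$ and $\|h\|^2=L\sum_je_j^2/(1/a_j+1/b_j)$. Moreover, $a_j\to1-x_{j-1}$ and $b_j\to x_j$.

(iii) Since the path is increasing, $|P_j|\ge m$, the $a_j$ are nonincreasing, and the $b_j$ are nondecreasing. In units of $\sqrt{L/m}$, the vector $\tilde s$ equals $(j-1)C+u(a_j,b_j)$ on $P_j$, where
$$u(a,b)=\begin{cases}\dfrac{C\sqrt b}{\sqrt a+\sqrt b}&\text{if }\theta\big(\sqrt{2/a}+\sqrt{2/b}\big)\ge C,\\[2ex]\dfrac a{a+b}\,\theta\sqrt{2/a}+\dfrac b{a+b}\big(C-\theta\sqrt{2/b}\big)&\text{otherwise.}\end{cases}$$
This function is continuous and takes values in $(0,C)$.

It is also nonincreasing in $a$ and nondecreasing in $b$. This is clear in the first case. In the second, $u$ is a convex combination of two numbers, of which the second is the larger. Decreasing $a$ or increasing $b$ lowers neither number and raises the weight of the larger one. Hence $u(a_j,b_j)$ is nondecreasing in $j$, which proves (iii). ∎

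We build signals from blocks carrying $s$ or $\tilde s$ and from gaps, of at least $m$ points, carrying 0. To the $l$-th block or gap from the left we add the offset $l(r+1)\Delta$. All segments then have at least $m$ points, and all jumps are at least $\Delta$. Replacing $s$ by $\tilde s$ on one block removes exactly one jump. Acceptance of such a signal is the intersection of independent events, one for each block or gap.

Below, $\Phi$ is the standard normal distribution function.

**Proposition 5.5.** *Let $(t_I)$ be rigid calibrations of level $\alpha$. Use the critical values $t_I+q_n'$, where $q_n'\ge0$ and $q_n'/\sqrt{2L}\to\gamma\in[0,\infty)$. Fix a strictly increasing path and $\eta\in(0,1)$, put $\theta=(1-\eta)(1+\gamma)$, and let $1\le N\le n/(4w)$. Then, for large $n$, there are $\mu\in\mathcal S_n(N(r+2),C)$ and $z_n\to\infty$ such that, with $\psi_n=\Phi(z_n-\|h\|)$,*
$$\mathbf P_\mu\big(\hat K<\#J(\mu)\big)\ge(1-\alpha)\big(1-(1-\psi_n)^N\big),\tag{17}$$
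$$\mathbf P_\mu\big(\mu\text{ is accepted and }\hat K\ge\#J(\mu)\big)\le(1-\psi_n)^N.\tag{18}$$

*Proof.* Lay out $\lfloor n/w\rfloor$ consecutive blocks and discard the first and the last. By (16), at least half of the remaining blocks have violation probability $O(\lambda)$ for $(t_I)$. Place $s$ on $N$ of these and treat the rest as gaps. This defines $\mu$.

Let $\Omega_i$ and $\tilde\Omega_i$ be the events that $s$ and $\tilde s$, with their offset, satisfy the constraints on the $i$-th chosen block. Then $\tilde\Omega_i=\{\varepsilon+h\in\mathcal A_i\}$, where
$$\mathcal A_i=\{v:|(v+\varrho)(I)|\le t_I+q_n'\text{ for all }I\text{ contained in a piece}\}.$$

Apply Lemma 5.3 to $\varrho/(1+\gamma)$, with infinite critical values for intervals not contained in a piece. On the pieces, the remainder $\gamma\varrho/(1+\gamma)$ contributes at most $\gamma(1-\eta)\sqrt{2L}\le q_n'$ for large $n$. Hence $\mathbf P(\varepsilon\in\mathcal A_i)\ge\Phi(z_n)$ for all $i$, with some $z_n\to\infty$. The Neyman–Pearson lemma gives $\mathbf P(\tilde\Omega_i)\ge\psi_n$.

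Let $\Omega_0$ be the event that $\mu$ satisfies the constraints on the gaps. Underestimation occurs if $\Omega_0$ holds, every $\Omega_i\cup\tilde\Omega_i$ holds, and at least one $\tilde\Omega_i$ holds. The first two conditions together have probability at least $1-\alpha$, since they hold whenever $\mu$ is accepted. Conditionally on them, the $\tilde\Omega_i$ are independent and have probability at least $\psi_n$. This proves (17).

On the event in (18), no $\tilde\Omega_i$ occurs. This proves (18). ∎

### 5.5. Proofs of the lower bounds

**Proof of the lower bound in Theorem 2.4.** Apply Proposition 5.5 to the critical values of SMUCE at $q_{1-\alpha}$, with $q_n'=q_n-q_{1-\alpha}$ and
$$N=\big\lfloor\min\{K_n/(r+2),\,n/(4w)\}\big\rfloor=\lambda^{-\beta+o(1)}.$$
Given $\xi>0$, Lemma 5.4(ii) lets us choose the path and then $\eta$ so that $\frac12\|h\|^2\le(E_\gamma(C)+\xi)L$ for large $n$. Then $\psi_n\ge\lambda^{E_\gamma(C)+\xi+o(1)}$. The right-hand side of (17) is at least $(1-\alpha)(1-e^{-1})\min\{1,N\psi_n\}$. Let $\xi\to0$. ∎

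**Proof of Theorem 2.6(a), (c) and Corollary 2.5.** Use Proposition 5.5 with $\gamma=0$, taking $q_n'=0$ for Theorem 2.6 and $q_n'=q_n-q_{1-\alpha}$ for Corollary 2.5.

If $C<4$, take $x_j=j/r$. Choose $r$ and $\eta$ with $4(1-\eta)>C\sqrt{1+1/r}$. By (9) and Lemma 5.4(ii), $h=0$, and so $\psi_n\to1$. Then $N=1$ and $K=r+2$ suffice in (17) and (18).

If $4\le C<\Gamma(\beta)$, then $E(C)<\beta$. The choices in the preceding proof give $N\psi_n\to\infty$.

This proves Theorem 2.6(a), (c) and Corollary 2.5(b). For the statement on $V_n$, note that $\mu\in\mathcal C(q)$ is exactly the event in (18). Corollary 2.5(a) follows from Theorem 2.4 and (4). ∎

**Proof of Theorem 2.2(b).** Choose a sequence in (7) and $\theta<1$ such that $\theta G(x_{j-1},x_j)>C$ for all $j$. Let $\mu$ take the values $0,\Delta,\dots,(K-1)\Delta$ on the first $K$ groups of $m$ points, and the value $K\Delta$ afterwards.

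Define the pieces $P_1,\dots,P_{K-1}$ and $\varrho$ on them as in Section 5.4. There $e_j=0$, and the proof of Lemma 5.4(i) does not use monotonicity of the sequence. Let $P_K$ consist of $A_K$ and the long last segment. Put $\varrho=-\Delta$ on $A_K$ and $\varrho=0$ on the last segment. For $I\subset P_K$ and large $n$,
$$|\varrho(I)|\le\Delta\sqrt{|A_K|}\le\theta\sqrt{2L}.$$
The candidate $g=\mu-\varrho$ has the segments $P_1,\dots,P_K$, and so it has $K-1$ jumps.

Let $W$ consist of the first $\lfloor L^3m\rfloor$ points. The critical values of SMUCE are translation invariant. So (16) bounds their violation probability within $W$ by $O(L^3\lambda)$. By Lemma 5.3, $g$ satisfies all constraints within $W$ with probability tending to one.

An interval $I\not\subset W$ either misses the support of $\varrho$ or has at least $(L^3-K)m-1$ points. In both cases $|\varrho(I)|=O(1/L)$. By (4), $g$ is accepted with probability at least
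$$\mathbf P\big(M\le q_{1-\alpha}-O(1/L)\big)-o(1),$$
which tends to $1-\alpha$. ∎

**Proof of Theorem 2.6(b).** Since $E(C)<1$, we can choose an increasing path, $\theta<1$ and $\xi\in(0,1)$ such that, for large $n$,
$$\tfrac12(1+\xi)\|h\|^2\le(1-\xi)L.\tag{19}$$
Use $N=\lfloor\min\{K_n/(r+1),\,n/(2w)\}\rfloor=\lambda^{-1+o(1)}$ consecutive blocks, followed by one gap. For $\sigma\in\{0,1\}^N$, let $\mu^\sigma$ carry $s$ on block $i$ if $\sigma_i=0$ and $\tilde s$ if $\sigma_i=1$. By Lemma 5.4(iii), every $\mu^\sigma$ belongs to $\mathcal S_n(K_n,C)$. The copies of $\tilde s$ serve as decoys: they prevent the calibration from concentrating its level on the block where a jump was removed.

Write $\sigma^i$ for $\sigma$ with its $i$-th entry set to 1. Write $h^i$ and $\varrho^i$ for $h$ and $\varrho$ placed on block $i$. We compare two laws of $(\sigma,Y)$.

- Under $P$, the vector $\sigma$ is uniform and $Y=\mu^\sigma+\varepsilon$.
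- Under $Q$, an index $i$ is drawn uniformly, $\sigma_i=0$, and the other entries are independent and uniform. Then $Y=\mu^\sigma-h^i+\varepsilon=\mu^{\sigma^i}+\varrho^i+\varepsilon$.

Let $\mathcal E$ be the event that $\mu^{\sigma^j}$ is accepted for some $j$ with $\sigma_j=0$. On $\mathcal E$ we have $\hat K<\#J(\mu^\sigma)$. By averaging over $\sigma$, it suffices to show that $P(\mathcal E)\ge1-\alpha-o(1)$.

*The two laws are close.* We have $dQ/dP=N^{-1}\sum_iZ_i$, where
$$Z_i=2\cdot\mathbf 1\{\sigma_i=0\}\exp\big(-\langle h^i,Y-\mu^\sigma\rangle-\tfrac12\|h\|^2\big).$$
Under $P$ the $Z_i$ are independent with mean one, and $\mathbf EZ_i^{1+\xi}=2^\xi\exp\big(\xi(1+\xi)\|h\|^2/2\big)$.

The inequality of von Bahr and Esseen (1965) states that $\mathbf E|\sum X_i|^p\le2\sum\mathbf E|X_i|^p$ for independent centred variables and $1\le p\le2$. With (19), it yields
$$\mathbf E_P\big|dQ/dP-1\big|^{1+\xi}=O\big(N^{-\xi}e^{\xi(1-\xi)L}\big)=\lambda^{\xi^2-o(1)}\to0.$$
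Hence $P(\mathcal E)-Q(\mathcal E)\to0$.

*The event is likely under $Q$.* Condition on $\sigma'=\sigma^i$. This fixes the candidate $g=\mu^{\sigma'}$ and its critical values $t_I(g)$. The index $i$ is then uniform on $\{j:\sigma'_j=1\}$, and this set has at least $N/3$ elements with probability tending to one.

By (16), all but at most $N/L$ blocks have violation probability at most $c_\alpha L/N=\lambda^{1-o(1)}$ for $(t_I(g))$. So block $i$ has this property with probability tending to one.

On block $i$ the residual $Y-g$ is $\varepsilon+\varrho^i$. By Lemmas 5.3 and 5.4(i), it satisfies the constraints there with probability tending to one. Elsewhere the residual is $\varepsilon$, which satisfies the constraints with probability at least $1-\alpha$. Thus $Q(\mathcal E)\ge1-\alpha-o(1)$. ∎

### 5.6. Proof of Corollary 3.1

We can write $E_\gamma(C)$ as the infimum in (5) with $G$ replaced by $(1+\gamma)G$. It is therefore nonincreasing in $\gamma$. It is also continuous, and $E_0(C)>\beta$. So $\gamma_*$ exists and is unique. Put $q_*=\gamma_*\sqrt{2L}$.

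The variable $M$ is a finite supremum of Gaussian variables with unit variance. The inequality of Borell (1975) gives $\mathbf P(M>\operatorname{med}M+x)\le e^{-x^2/2}$ for $x\ge0$. The overestimation probability at $q_*$ is thus at most $\lambda^{\gamma_*^2+o(1)}$. By Theorem 2.4, the worst-case underestimation probability at $q_*$ equals $\lambda^{\gamma_*^2+o(1)}$.

Since $\hat K(q)$ is nonincreasing in $q$, no $q\ge q_*$ has a smaller underestimation probability. For $q\le q_*$, consider $\mu=0$. Split the sample into two intervals of relative lengths asymptotic to $\xi$ and $1-\xi$. Both have critical values $(1+o(1))q_*$ at threshold $q_*$. No constant candidate is accepted if the standardized difference of their means exceeds
$$(1+o(1))\big(\sqrt\xi+\sqrt{1-\xi}\big)q_*.$$
This event has probability $\lambda^{(\sqrt\xi+\sqrt{1-\xi})^2\gamma_*^2+o(1)}$. Letting $\xi\to0$ completes the proof. ∎
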